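# On the Sharp Index Threshold for Degeneracy in Smooth Single-Input Control-Affine Problems under a Two-Sided Constraint Qualification

Claude

*Autonomous unpublished manuscript*

## Abstract

When the initial state lies on the boundary of a state constraint, every admissible process satisfies the Maximum Principle (MP), with a multiplier concentrated at the initial time. For constraints of higher index, Lopes and Fontes exclude this multiplier under an assumption that they present as technical: at the start, the optimal trajectory must not enter and leave the boundary infinitely often. We ask for which indices this assumption can be dropped. We consider smooth control-affine problems with one bounded input, one state constraint, a free final state, and a two-sided constraint qualification at the initial point. In this class it can be dropped exactly when the index $k\ge1$ is at most four, that is, when the control appears in one of the first five time derivatives of the constraint. More precisely, there is always a measure multiplier on $(0,1]$, possibly of infinite mass, and it integrates $t^{\max\{k-4,0\}}$. For each $k\ge5$, polynomial examples show that this exponent cannot be lowered. Their unique minimizers satisfy the MP only with degenerate multipliers.

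**Keywords:** optimal control; maximum principle; degeneracy; higher index state constraints; chattering.

## 1 Introduction

We study the following problem, in which a scalar control enters affinely.

$$
\begin{array}{lll}
(P)\quad \text{Minimize} & g(x(1)) & \\
\phantom{(P)}\quad\text{subject to} & \dot x=f(x,u):=f_0(x)+uf_1(x) & \text{a.e. } t\in[0,1],\\
& x(0)=x_0, & \\
& u(t)\in[-1,1] & \text{a.e. } t\in[0,1],\\
& h(x(t))\le0 & \forall t\in[0,1].
\end{array}
$$

The standing hypotheses are:

**H1** The maps $f_0,f_1:\mathbb R^n\to\mathbb R^n$ and $h:\mathbb R^n\to\mathbb R$ are $C^\infty$, and $g$ is $C^1$.

**H2** $h(x_0)=0$.

Smooth dependence on time is covered by treating time as a state. An admissible process $(\bar x,\bar u)$ is a *strong local minimizer* if no admissible process whose trajectory is uniformly close enough to $\bar x$ has lower cost.

For such a process, the MP [Vin00] provides $\lambda\ge0$ and a finite measure $\mu\ge0$ on $[0,1]$, not both zero, and a costate $q$, such that

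$$q(t)=-\lambda g_x(\bar x(1))+\int_t^1 q(s)f_x(\bar x(s),\bar u(s))\,ds-\int_{[t,1]}h_x(\bar x(s))\,\mu(ds),\tag{1}$$

$$\operatorname{supp}\mu\subset\{t:h(\bar x(t))=0\},\tag{2}$$

$$\bar u(t)\text{ maximizes }u\mapsto q(t)\cdot f(\bar x(t),u)\text{ over }[-1,1]\text{ for a.e. }t.\tag{3}$$

Our subject is whether one can also require

$$\lambda+\mu((0,1])>0\tag{4}$$

when the constraint has higher index and nothing is known about how $\bar x$ meets the boundary.

## 2 Preliminaries

**Definition 2.1** A *multiplier on $(0,1]$* is a pair $(\lambda,\mu)$ satisfying (1)–(4) for $t\in(0,1]$, where $\lambda\ge0$ and $\mu\ge0$ is a Borel measure on $(0,1]$ that is finite on each $[t,1]$ with $t>0$. It is *finite* if $\mu((0,1])<\infty$.

Thus the MP can be strengthened by (4) if and only if there is a finite multiplier on $(0,1]$.

We use the following case of [Vin00, Theorem 9.3.1]. It is obtained with the upper semicontinuous constraint function $h(x)-\mathbf 1_{[0,s)}(t)$.

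**Theorem 2.2** *Let $0<s<1$, and let $\Omega(t)\subset[-1,1]$ have measurable graph. Modify $(P)$ by requiring $u(t)\in\Omega(t)$ and by imposing the state constraint only on $[s,1]$. For a strong local minimizer of this problem there are $\lambda\ge0$ and a finite measure $\mu\ge0$ carried by $[s,1]$, not both zero, which satisfy (1), (2), and (3) with $\Omega(t)$ in place of $[-1,1]$.*

The symbols $O$ and $o$ refer to $t\downarrow0$ unless another limit is indicated. We write $a_n\asymp b_n$ if $a_n/b_n$ lies between two positive constants.

## 3 Degeneracy and Constraint Qualifications

Under H2, the pair $\lambda=0$, $\mu=\delta_{\{0\}}$ satisfies (1)–(3) for every admissible process. Condition (4) rules it out. Strengthened conditions of this kind are obtained in [FV94, AA97, FFV99, RV00, FF15] from inward pointing conditions on the first time derivative of $h$. These conditions are unavailable when that derivative is independent of the control and vanishes at $x_0$.

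Constraint qualifications involving higher derivatives were introduced by Fontes [Fon05] for linear systems and by Lopes and Fontes [LF08] for nonlinear ones. The latter paper is our starting point. Its theorems assume that the trajectory initially either leaves the boundary or stays on it. This cannot be checked from the data, and it is a real restriction: touch points can accumulate already when the control appears in the third derivative of $h$ [Rob80, DM89].

Another approach replaces $\mu$ by a repeated primitive; see [BH09] and its references. Karamzin and Pereira [KP23] develop an MP for higher-order constraints in such a form. We rely on the account of it in [KZCA26], where the constraints are assumed inactive at the endpoints. For index $k$, the primitive that enters the maximum condition is bounded exactly when $\int t^k\,d\mu<\infty$. We show that in the smooth single-input case four further powers of $t$ can be removed, and in general no more. We know of no earlier result that identifies this threshold.

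## 4 Problems with a Higher Index Constraint

### 4.1 The index and the constraint qualification

**Definition 4.1** Put $h^{(0)}=h$ and $h^{(j+1)}=h_x^{(j)}\cdot f_0$. The constraint has *index $k$* if $h_x^{(j)}\cdot f_1\equiv0$ near $x_0$ for all $j<k$, and $h_x^{(k)}(x_0)\cdot f_1(x_0)\ne0$.

The control then first appears in the time derivative of order $k+1$. This is the convention of [Fon05] and of the constraint qualifications in [LF08]. We use the following condition on the data.

$$\mathbf{CQ}^{\pm}\qquad \min_{|u|\le1}h_x^{(k)}(x_0)\cdot f(x_0,u)<0<\max_{|u|\le1}h_x^{(k)}(x_0)\cdot f(x_0,u).$$

The left inequality is $CQ^{**}$ of [LF08]. Together, the two say that the control value which annuls the derivative of order $k+1$ lies in $(-1,1)$.

The assumption on the trajectory in [LF08] is the following.

**Assumption 1** For some $\tau>0$, either $h(\bar x(t))<0$ on $(0,\tau]$, or $h(\bar x(t))=0$ on $[0,\tau]$.

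### 4.2 Main Results

**Theorem 4.2** *Assume H1, H2, index $k\ge1$ and $CQ^\pm$. Every strong local minimizer of $(P)$ has a multiplier on $(0,1]$, and each such multiplier satisfies*

$$\int_{(0,1]}t^{\max\{k-4,\,0\}}\,\mu(dt)<\infty.\tag{5}$$

*If $k\le4$, or if Assumption 1 holds, then each such multiplier is finite, so the MP can be strengthened by (4).*

**Theorem 4.3** *Let $k\ge5$. There is $R>1$ such that, for every sufficiently small $\varepsilon>0$, some problem $(P)$ in $\mathbb R^{k+3}$ with polynomial data satisfies H1, H2 and $CQ^\pm$ with index $k$, and has the following properties.*

1. *It has a unique global minimizer. For $t>0$, its trajectory meets the boundary exactly at a sequence of times $t_n\asymp R^{-2n}$, $n\ge0$.*
2. *Up to a positive factor, this minimizer has exactly one multiplier on $(0,1]$. It satisfies $\lambda=1$ and $\mu(\{t_n\})\asymp t_n^{\,4-k+\varepsilon}$.*

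*In particular, $\int t^{k-4-\varepsilon}d\mu=\infty$, and the MP holds only with $\lambda=0$ and a measure concentrated at $0$.*

So, in this class, Assumption 1 is superfluous for $k\le4$ and cannot be omitted for any $k\ge5$.

**Remark 4.4** If only $CQ^{**}$ is assumed, two further cases arise. If the maximum in $CQ^\pm$ is negative, Rolle's theorem shows that the trajectory leaves the boundary at once, and the first case of Step 1 below gives (4). We do not treat the case where the maximum is zero, nor problems with several inputs. The minimizers in Theorem 4.3 are bang-bang, so they do not satisfy the other qualification $CQ^*$ of [LF08].

**Remark 4.5** The proof of Theorem 4.2 uses an energy identity of Pohozaev type. The proof of Theorem 4.3 uses self-similar bang-bang controls and a return map modulo scaling, which come from the theory of Fuller's problem [Ful60, ZB94], together with the Lyapunov–Perron method. The integrand of the example resembles that of Müller's model of microstructure [Mül93].

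## 5 Proof of Main Results

Auxiliary notation is local to each subsection. In both, $r=k+1$.

### 5.1 Proof of Theorem 4.2

By the normal form for relative degree $r$ [Isi95, Section 4.1], the functions $\xi_j=-h^{(j-1)}$, $1\le j\le r$, extend to coordinates $(\xi,w)$ near $x_0$ in which, writing $y=\xi_r$,

$$\dot\xi_j=\xi_{j+1}\ (j<r),\qquad \dot y=a(\xi,w)+b(\xi,w)u,\qquad \dot w=W(\xi,w).$$

The constraint becomes $\xi_1\ge0$. Replacing $u$ by $-u$ if necessary, we take $b>0$. By $CQ^\pm$ there are $t_0,\delta>0$ such that, on $[0,t_0]$, all trajectories stay in a compact part of the chart where $a-b\le-\delta$ and $a+b\ge\delta$.

Call $t>0$ a *contact time* if $h(\bar x(t))=0$. If contact times accumulate at $0$, then Rolle's theorem shows that, along $\bar x$,

$$\xi(0)=0,\qquad\text{and the zeros of }y\text{ accumulate at }0.\tag{6}$$

**Step 1: A multiplier on $(0,1]$ exists.** This is a routine limiting argument.

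Suppose first that $(0,\tau]$ contains no contact time. For $s<\tau$, apply Theorem 2.2 with $\Omega(t)=\{\bar u(t)\}$ on $[0,s)$ and $\Omega(t)=[-1,1]$ afterwards. The resulting measure $\mu_s$ is carried by $[\tau,1]$. Normalize so that $\lambda_s+\mu_s([\tau,1])=1$.

Suppose next that contact times accumulate at $0$. Let $u\ge\bar u$ on $[0,t]$, where $t\le t_0$, and put $\Delta(t)=\int_0^t(u-\bar u)$. Gronwall's inequality gives $|x(t)-\bar x(t)|\le C\Delta(t)$. Hence the $y$-component of $x(t)$ exceeds that of $\bar x(t)$ by at least $(\delta-C't)\Delta(t)$. The same bound holds for the linearized system. Decrease $t_0$ so that $C't_0\le\delta/2$. Integrating $r-1$ times shows that raising the control does not lower $\xi_1$ on $[0,t]$.

For $s<t_0$, we may therefore apply Theorem 2.2 with $\Omega(t)=[\bar u(t),1]$ on $[0,s)$ and $[-1,1]$ afterwards, since all admissible processes of that problem are admissible for $(P)$.

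Let $v$ solve the linearized system with $v(0)=0$ and control variation $1-\bar u$, and let $v_1$ be its $\xi_1$-component. By (6), $\bar u$ is not a.e. equal to $1$ on any initial interval. So $v_1$ is positive and nondecreasing on $(0,t_0]$. Integrating $d(q_s\cdot v)$ and using the maximum condition, we get

$$\int_{[0,t_0)}v_1\,d\mu_s\le-q_s(t_0)\cdot v(t_0)\le C\big(\lambda_s+\mu_s([t_0,1])\big).$$

Since $\mu_s$ is carried by $[s,1]$, the last bracket is nonzero. Normalize it to $1$. Then $\mu_s([t,1])$ is bounded in $s$ for each $t>0$.

In both cases, along a sequence $s\downarrow0$, we have $\lambda_s\to\lambda$ and $\mu_s\to\mu$ vaguely on $(0,1]$. The normalization involves a fixed compact set, so (4) holds. The costates converge outside a countable set, so (1)–(3) hold as well.

**Step 2: First bounds.** Now let $(\lambda,\mu)$ be any multiplier on $(0,1]$. It is finite unless contact times accumulate at $0$, so assume that they do. All functions are evaluated along $\bar x$.

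Write the costate in the chart as $(q_1,\dots,q_r,\pi)$, and put $\phi=q_r$, $\alpha=a-b$, $\beta=a+b$. By (3), $\dot y=\beta$ where $\phi>0$, and $\dot y=\alpha$ where $\phi<0$. Define

$$M_j(t)=\int_{[t,t_0]}\frac{(s-t)^j}{j!}\,\mu(ds),\qquad p_j=q_j-M_{j-1},\qquad p_0=0.$$

Equation (1) gives

$$\dot p_j=-p_{j-1}-\pi\cdot W_{\xi_j}+O(|\phi|),\qquad \dot\pi=-\pi\cdot W_w+O(|\phi|),\tag{7}$$

$$\dot\phi=F+O(|\phi|),\qquad F:=Q-M_{r-2},\qquad Q:=-p_{r-1}-\pi\cdot W_y.\tag{8}$$

The last term of the equation for $\phi$ can be removed by a positive integrating factor. This gives a sign rule.

> **(S)** On an interval where $F>0$, the function $\phi$ has at most one zero, and passes there from negative to positive. So $y$ first decreases and then increases, with $|\dot y|\ge\delta$; either phase may be absent. Where $F<0$, the order is reversed.

By (6), neither $\phi$ nor $F$ can have a constant strict sign near $0$. We apply this three times.

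First, (7) and Gronwall's inequality give $|p|+|\pi|\le C+C\int_t^{t_0}M_{r-1}$. If the monotone function $M_{r-1}$ were unbounded, the right side would be $o(M_{r-1})$, and $\phi=p_r+M_{r-1}$ would tend to $+\infty$. So $M_{r-1}$ is bounded, $p,\pi,Q$ are Lipschitz, and $\phi(0+)=0$.

Second, $M_{r-2}$ is bounded, since otherwise $F\to-\infty$. It follows that $F(0+)=0$.

Third, if $r\ge3$, then $M_{r-3}$ is bounded, since otherwise $\dot F\to+\infty$. It follows that $F=O(t)$ and $\phi=O(t^2)$.

This proves (5) for $r\le3$.

Put $Y=(\xi_1,\dots,\xi_{r-1},w;\,p_1,\dots,p_{r-1},\pi)$ and $\mathcal H(y,Y)=\sum_{j<r}p_j\xi_{j+1}+\pi\cdot W$. With $\mathbb J$ the standard skew-symmetric matrix,

$$\dot Y=\mathbb J\mathcal H_Y(y,Y)+O(|\phi|),\qquad Q=-\mathcal H_y(y,Y).\tag{9}$$

If $\bar x$ starts with a boundary arc, then $y=\phi=F=0$ near $0$. By (9), $Y$ and $M_{r-2}=Q$ are then smooth up to $t=0$. Differentiating $r-2$ times shows that $M_0$ is bounded. This proves the assertion about Assumption 1.

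From now on $r\ge4$, and we suppose that (5) fails. That is, $M_0\to\infty$ if $r=4$, and $M_{r-5}\to\infty$ if $r\ge5$.

**Step 3: Reduction to a planar system.** Let $\mathcal E$ stand for any Lipschitz function with $\mathcal E(0)=0$ and $\dot{\mathcal E}=O(t^2)$. Since $(y,Y)$ is Lipschitz and $\phi=O(t^2)$, Taylor's formula in (9) gives

$$Y(t)=(\text{a quadratic polynomial in }t)+\mathbb J\mathcal H_{Yy}\int_0^ty+\mathcal E,$$

where $\mathcal H_{Yy}$ is taken at $t=0$. Insert this in the second order expansion of $Q=-\mathcal H_y$. The coefficient of $\int_0^ty$ is $-\mathcal H_{Yy}\cdot\mathbb J\mathcal H_{Yy}$, which is zero. Hence, for some constants $c,d,e$,

$$F=G(t)+(c+et)y+dy^2,\qquad G=G_0+\mathcal E,\tag{10}$$

where $G_0$ is a quadratic polynomial minus $M_{r-2}$.

**Lemma 5.1** *Near $0$, $G$ has a constant strict sign and $G=O(t)$. Either $G=O(t^2)$ or $|G|/t^2\to\infty$. For $i\in\{1,2\}$:*

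*(a) if $G=O(t^i)$, then $G/t^i$ has an integrable derivative near $0$;*

*(b) if $G=o(t^i)$, then $\gamma:=t\dot G/G$ satisfies $i-o(1)\le\gamma\le3+o(1)$.*

**Proof.** We have $G_0''=\text{const}-M_{r-4}$ and, if $r\ge5$, $G_0'''=M_{r-5}$. These derivatives, and therefore $G_0'$, are monotone near $0$. By Step 2, $G_0(0+)=0$ and $G_0'$ is bounded.

Since (5) fails, there is a least $j\in\{1,2,3\}$ with $G_0^{(j)}(0+)\ne0$, and this limit is infinite if $j=3$. For $1\le l\le j$,

$$\frac{G_0(t)}{t^l}=\int_0^1\frac{(1-\sigma)^{l-1}}{(l-1)!}\,G_0^{(l)}(\sigma t)\,d\sigma,$$

so $G_0/t^l$ is monotone near $0$. As $\mathcal E/t^i$ has a bounded derivative, (a) follows.

If $G_0^{(j)}(0+)$ is finite, then $j\le2$, the ratio $G/t^j$ has a nonzero limit, and $\gamma\to j$.

If it is infinite, then $j\ge2$ and $|G_0|/t^j\to\infty$. By the formula, $|G_0|/t^j$ is nonincreasing and $|G_0|/t^{j-1}$ is nondecreasing. Thus $j-1\le tG_0'/G_0\le j$, and $\mathcal E$ is negligible in both $G$ and $\dot G$. The remaining assertions follow. ∎

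If $c=d=e=0$, or if $c=0$ and $G\ne O(t^2)$, then $F$ has the sign of $G$ near $0$, which is impossible. Put $i=1$ if $c\ne0$, and $i=2$ otherwise. Then $G=O(t^i)$ and $\phi=O(t^{i+1})$.

**Step 4: We show that $y=o(t)$.** Define

$$N=\phi\dot y=\max\{\alpha\phi,\beta\phi\}\ge\delta|\phi|,\qquad V=Gy+\tfrac12(c+et)y^2+\tfrac13dy^3,$$

$$K_{m,\theta}=t^{-m}\Big(N-V-\theta\,\frac{y\phi}{t}\Big).$$

The function $N$ is Lipschitz. Almost everywhere, $\dot N=F\dot y+O(|\phi|)$ and $\frac{d}{dt}(y\phi)=N+yF+O(t|\phi|)$. Therefore

$$
\begin{aligned}
t^{m+1}\dot K_{m,\theta}={}&-(m+\theta)N+\theta(m+1)\frac{y\phi}{t}+(m-\theta-\gamma)Gy\\
&+\tfrac12\big[(m-2\theta)c+(m-1-2\theta)et\big]y^2+\tfrac13(m-3\theta)dy^3+O(t|\phi|).
\end{aligned}\tag{11}
$$

Take $m=i+1$ and $\theta=1$. Then $K_{m,1}$ is bounded, and

$$\dot K_{m,1}=-\frac{m+1}{t^{m+1}}\Big(N-\frac{y\phi}{t}\Big)-\frac yt\,\frac{d}{dt}\frac{G}{t^i}+O(1).$$

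Since $\alpha-O(t)\le y/t\le\beta+O(t)$, we have $N-y\phi/t\ge-O(t^{m+1})$. By Lemma 5.1(a),

$$\int_0 t^{-m-1}\,|N-y\phi/t|\,dt<\infty.\tag{12}$$

Let $g_0=\lim G/t^i$. By (10), $F/t^i=F_\infty(y/t)+o(1)$. Here $F_\infty(\eta)$ is the nonconstant polynomial $g_0+c\eta$ if $i=1$, and $g_0+e\eta+d\eta^2$ if $i=2$.

Suppose that $y/t\not\to0$. By (6) and the intermediate value theorem, there are $\eta\in(\alpha(0),\beta(0))$ with $F_\infty(\eta)\ne0$, and times $s_n\downarrow0$ with $y(s_n)=\eta s_n$. For some fixed small $\delta'>0$, the following hold on $[s_n,(1+\delta')s_n]$ for large $n$: $\dot\phi$ has constant sign, $|\dot\phi|\ge\delta't^i$, and $N-y\phi/t\ge\delta'|\phi|$. Each of these intervals contributes at least a fixed positive amount to (12), a contradiction.

So $y=o(t)$. Also $g_0=0$, since otherwise $F$ would have a constant strict sign. Lemma 5.1(b) now applies.

**Step 5: The oscillations of $y$ are impossible.** We work on a sufficiently short initial interval.

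At a zero of $y$ we have $F=G\ne0$, so by (S) the positive zeros are isolated. List them as $s_0>s_1>\cdots\downarrow0$. Call $[s_{n+1},s_n]$ a *positive* or *negative excursion* according to the sign of $y$. The function $\xi_1$ is the $(r-1)$-fold integral of $y$ from $0$, and it vanishes at contact times. Hence both kinds of excursion accumulate at $0$.

The rest of the argument is invariant under

$$(y,\phi,G,d,\alpha,\beta)\mapsto(-y,-\phi,-G,-d,-\beta,-\alpha),$$

so we may assume $G>0$. By (S), every positive excursion contains a point where $F\le0$. Since $y=o(t)$, the first nonzero number in the list $c,e,d$ must then be negative.

Set $m=i+\frac34$. In (11), the terms $y\phi/t$ and $O(t|\phi|)$ are $o(N)$. At each $s_n$ we have $K_{m,\theta}=N/t^m$, whatever $\theta$ is.

On a positive excursion take $\theta=\frac45$. Then $m-\theta-\gamma\le-\frac1{20}+o(1)$. Among the terms in $c,e,d$, the first nonzero one dominates. It is negative, because $\frac74-2\theta>0$ and $\frac{11}4-3\theta>0$. Thus

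$$N/t^m\text{ strictly decreases from the left end to the right end of each positive excursion.}\tag{13}$$

**Case 1: $c<0$, or $c=0$ and $e<0$.** On a negative excursion take $\theta=-\frac32$. Then $m+\theta\ge\frac14$, $m-\theta-\gamma\ge\frac14-o(1)$, and $\frac74-2\theta>0$. So (13) holds for negative excursions too. The nonnegative sequence $N(s_n)/s_n^m$ is then strictly increasing in $n$. But it tends to $0$, since $N=O(t^{i+1})$. This is a contradiction.

**Case 2: $c=e=0$ and $d<0$.** Put $\rho=(G/|d|)^{1/2}$. Then

$$F=|d|(\rho^2-y^2),\qquad \rho=o(t),\qquad \dot\rho=o(1),\qquad t\dot\rho/\rho\ge1-o(1).$$

We have $y\ge-\rho$ throughout. Otherwise, on a maximal interval where $y+\rho<0$, we would have $F<0$. By (S), $y+\rho$ would first increase and then decrease, although it vanishes at both ends.

Let $E=(N-V)/\rho^3$, $E_n=E(s_n)\ge0$, and $\eta=y/\rho$. A direct computation gives

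$$\dot E=\frac{\dot\rho}{\rho}\Big[-(3+o(1))\frac N{\rho^3}+|d|(\eta-\eta^3)\Big].$$

Thus $E$ is nonincreasing on negative excursions, where $-1\le\eta\le0$. Since $\rho^3/t^{23/8}$ is increasing and $m=\frac{11}4$, (13) gives

$$E_n<(s_{n+1}/s_n)^{1/8}E_{n+1}\quad\text{for each positive excursion.}\tag{14}$$

Hence $E_n$ is nondecreasing in $n$, increases strictly infinitely often, and is eventually positive.

At a minimum point of $y$ in a negative excursion we have $\phi=0$, and so

$$E=|d|\big(|\eta|-\tfrac13|\eta|^3\big)\le E_*:=\tfrac23|d|.$$

It follows that $E_n<E_*$ for all $n$. Therefore $E<E_*$ throughout each negative excursion, which excludes $\eta=-1$. So $F>0$ on negative excursions.

By (S), a negative excursion ending at $s$ has length at most $2\rho(s)/\delta$, and the next excursion is positive. That one must reach $y\ge\rho\ge\rho(s)$, so its length is at least $\rho(s)/C$. Since $\rho=o(t)$ and $\sum_n\log(s_n/s_{n+1})=\infty$, this sum diverges even when restricted to positive excursions. Now (14) gives $E_n\to\infty$, contradicting $E_n<E_*$.

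This proves (5), and with it Theorem 4.2. ∎

### 5.2 Proof of Theorem 4.3

Here $r\ge6$. We first build a self-similar extremal that touches the boundary with zero measure. We then perturb it so that the touch points carry the required atoms.

**Step 1: The problems.** Write $y=x_r$, $z=x_{r-1}$ and $U(t,y)=\frac12At^2y^2+\frac14By^4$. Consider

$$
\begin{array}{ll}
\text{Minimize} & \displaystyle \mathcal J=\int_0^T\Big(\tfrac12z^2+U(t,y)\Big)dt-q_T\cdot x(T)\\[2mm]
\text{subject to} & \dot x_j=x_{j+1}\ (j<r),\quad \dot y=u\in[-1,1],\quad x(0)=0,\\
& x_1(t)+\ell t^r\ge0.
\end{array}\tag{15}
$$

Adding time and the running cost as states, and rescaling $[0,T]$ to $[0,1]$, gives a polynomial problem $(P)$ in $\mathbb R^{k+3}$ of index $k$. It satisfies $CQ^\pm$ when $|\ell|<1/r!$.

With $\lambda=1$ and $\phi=q_r$, a bang-bang extremal satisfies the state equations together with

$$
\begin{gathered}
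u=\operatorname{sgn}\phi,\qquad dq_1=-d\mu,\qquad \dot q_j=-q_{j-1}\quad(2\le j\le r-2),\\
\dot q_{r-1}=-q_{r-2}+z,\qquad \dot\phi=-q_{r-1}+U_y.
\end{gathered}\tag{16}
$$

This system and the constraint are invariant under dilations of time. The weights of $x_j$, of $q_j$ and of the atoms of $\mu$ are $r+1-j$, $j+4-r$ and $5-r$, respectively.

**Step 2: A self-similar trajectory.** Let $R$ be large, depending on $r$. Put $u^*=(-1)^n$ on $(R^n,R^{n+1})$, $n\in\mathbb Z$, and let $x^*$ be its trajectory from $0$. Then $x_j^*(Rt)=-R^{r+1-j}x_j^*(t)$, and

$$y^*(t)=t-\frac{2R}{R+1}\quad\text{on }[1,R].$$

For $|\zeta|>1$ define

$$S_j(\zeta,t)=\sum_{n:\,R^n\le t}\zeta^n\,\frac{(t-R^n)^j}{j!},$$

so that $S_j(\zeta,Rt)=\zeta R^jS_j(\zeta,t)$. Comparing jumps gives $y^*-tu^*=-2S_0(-R,t)$. Integrating, we get

$$\frac d{dt}\frac{x_1^*}{t^r}=2t^{-r-1}S_{r-1}(-R,t).$$

The function $S_1(-R,\cdot)$ is affine and nonconstant on each $[R^n,R^{n+1}]$. By Rolle's theorem, $S_{r-1}(-R,\cdot)$ has at most $n+r-2$ zeros in $[1,R^n]$, where multiple zeros count twice. It is self-similar and changes sign, so it has exactly one zero $\tau$ in $[1,R)$, and this zero is simple.

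For large $R$, the term $n=-1$ dominates in $S_{r-1}(-R,1)$, which is therefore negative. So $1<\tau<R$, and $x_1^*/t^r$ attains its minimum exactly at the points $\tau R^{2n}$, with positive second derivative.

Define $-\ell$ to be this minimum. Then $0<\ell<1/r!$, and $x^*$ touches the boundary exactly at these points.

**Step 3: Choice of the cost.** Put

$$q_j^*=0\ \ (j\le r-2),\qquad q_{r-1}^*=\int_0^tz^*,\qquad \phi^*=\int_0^t\big(U_y-q_{r-1}^*\big).$$

Here and in Step 4, derivatives of $U$ are taken along $y^*$. Note that $\phi^*(Rt)=-R^4\phi^*(t)$. For $0\le\kappa\le R^2$, determine $(A,B)$ from the two linear equations

$$\phi^*(1)=0,\qquad \int_1^RU_{yy}\,dt=\frac{R^3-1}{6}-\kappa.\tag{17}$$

As $R\to\infty$, $y^*\to-t$ uniformly on $[0,1]$. Also $R^{-3}\int_1^RU_{yy}=\int_{1/R}^1U_{yy}$. So the equations, suitably normalized, tend to $A+B=\frac16$ and $\frac13A+B=\frac16$. For large $R$ they have a unique solution, which is affine in $\kappa$, and $(A,B)\to(0,\frac16)$ uniformly in $\kappa$.

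Define

$$\Phi(\zeta,t)=-S_3(\zeta,t)+\int_0^tU_{yy}\,S_0(\zeta,s)\,ds,$$

so that $\Phi(\zeta,Rt)=\zeta R^3\Phi(\zeta,t)$. Summing geometric series and using (17), we find, with $\omega=R(R-1)/2$,

$$\Phi(\zeta,1)=-\frac{\kappa\zeta}{(\zeta-1)(R^3\zeta-1)}+\frac{\omega\zeta}{(R\zeta-1)(R^2\zeta-1)}=\frac{\kappa}{X+Y_1}-\frac{\omega}{X+Y_2},$$

where

$$X=-(\zeta+R)\Big(R^3+\frac1{R\zeta}\Big),\qquad Y_1=R^4+R^3+1+\frac1R,\qquad Y_2=R^4+R^2+R+\frac1R.$$

Note that $Y_1>Y_2$. For $|\zeta|>1$ the denominators are nonzero, and $X$ vanishes only at $\zeta=-R$, where it has a simple zero.

By homogeneity, $3U_y-t\frac d{dt}U_y=U_{yy}(y^*-tu^*)$. It follows that $4\phi^*-t\dot\phi^*=-2\Phi(-R,t)$, and so

$$p:=\dot\phi^*(1)=2\Phi(-R,1)=2\Big(\frac\kappa{Y_1}-\frac\omega{Y_2}\Big).$$

Define

$$D(\zeta):=\frac p2-\Phi(\zeta,1)=X\left[\frac{\kappa}{Y_1(X+Y_1)}-\frac{\omega}{Y_2(X+Y_2)}\right].\tag{18}$$

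Let $\kappa_0=\omega Y_1^2/Y_2^2$, which lies in $(0,R^2)$ for large $R$. For $\kappa=\kappa_0$,

$$p=\frac{2\omega(Y_1-Y_2)}{Y_2^2}>0,\qquad D(\zeta)=\frac p2\,\frac{X^2}{(X+Y_1)(X+Y_2)}.\tag{19}$$

We check that $\phi^*$ has the sign of $u^*$. On $[1,R]$ it is a polynomial of degree at most four. It vanishes at both ends, with slopes $p$ and $-R^3p$. With $L=R-1$ and $s=(t-1)/L$, Hermite interpolation gives

$$\phi^*=pL\,s(1-s)^2(1+2s)+R^3pL\,s^3(1-s)+\tfrac12\ddot\phi^*(1+)\,(t-1)^2(1-s)^2.$$

Moreover,

$$\ddot\phi^*(1+)=-z^*(1)+A(2y^*(1)+1)+3By^*(1)^2\longrightarrow1\quad\text{as }R\to\infty.$$

So $\phi^*>0$ on $(1,R)$. Thus $(x^*,q^*)$ solves (16) with $\mu=0$, and $\dot\phi^*\ne0$ at every switching time.

We also record the inequalities that will give optimality. Let $I=[\frac32,3]$. By compactness of $H^1(I)\subset L^2(I)$, there is $c_0>0$ such that

$$\int_I\Big(\tfrac1{10}\dot v^2+\big(\tfrac16(t-2)^2-c_0\big)v^2\Big)dt\ge0\qquad\text{for all }v\in H^1(I).\tag{20}$$

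Put $\chi^*=At^2+B(y^*)^2$. As $R\to\infty$, we have $\phi^*\ge\frac18-o(1)$ and $\chi^*\to\frac16(t-2)^2$ uniformly on $I$. On the rest of $[1,R]$ we have $|y^*|/t\ge\frac13-o(1)$. We now fix $R$ so large that

$$\phi^*>\tfrac1{10}\ \text{ and }\ \chi^*>\tfrac16(t-2)^2-c_0\ \text{ on }I,\qquad \chi^*>0\ \text{ on }[1,\tfrac32]\cup[3,R].\tag{21}$$

Both (21) and the sign properties of $\phi^*$ persist for $\kappa$ near $\kappa_0$. Fix $T\in(\max\{\tau,3\},R)$.

**Step 4: The return map and its linearization.** Let $Z^*=(x^*,q^*)(T)$. For $(Z,m)$ near $(Z^*,0)$, solve (16) backwards from the value $Z$ at time $T$. Place an atom of size $m$ at the time near $\tau$ where $x_1+\ell t^r$ has zero derivative.

Let $\mathcal G(Z)$ be the value of $x_1+\ell t^r$ at that time. Let $\mathcal F(Z,m)$ be the value of $(x,q)$ at time $T/R^2$, dilated back to time $T$.

The three events, near $\tau$, $1$ and $1/R$, are distinct and transversal. So $\mathcal F$ and $\mathcal G$ are smooth. Also $\mathcal F(Z^*,0)=Z^*$ and $\mathcal G(Z^*)=0$.

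In the linearization of (16), $\delta y$ is piecewise constant. Moving the switching time $R^n$ by $\sigma_n$ gives it the jump $j_n=-2(-1)^n\sigma_n$. The switching condition is $\delta\phi(R^n)+(-R^3)^np\,\sigma_n=0$, that is,

$$\delta\phi(R^n)=\tfrac12pR^{3n}j_n.\tag{22}$$

The variation of $\mathcal G$ is $\delta x_1(\tau)$.

To describe the effect of the atoms, define

$$\Pi(\zeta,t)=\frac1{(r-1)!}\sum_{i=0}^{r-1}\binom{r-1}{i}\frac{(-t)^i\,\tau^{r-1-i}}{1-\zeta R^{3-i}}\qquad\text{for }t\in(\tau/R,\tau],$$

and extend it by $\Pi(\zeta,Rt)=\zeta R^3\Pi(\zeta,t)$. At $\tau$, its left polynomial piece minus its right piece equals $(\tau-t)^{r-1}/(r-1)!$. So $\Pi$ is a contribution to $\delta\phi$ generated by atoms $(\zeta R^{4-r})^n$ at the times $\tau R^n$.

For a constant $a$, set

$$\delta x_j=aS_{r-j},\qquad \delta\phi=a\Phi+\Pi,\qquad \delta q_{r-1}=aS_2-\dot\Pi,\qquad \delta q_j=(-1)^{r-j}\Pi^{(r-j)}\ \ (j\le r-2).$$

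These functions solve the linearized equations with those atoms and with $j_n=a\zeta^n$. By self-similarity, (22) holds for all $n$ if $a=\Pi(\zeta,1)/D(\zeta)$. In that case

$$\delta x_1(\tau)=\Theta(\zeta):=\frac{S_{r-1}(\zeta,\tau)\,\Pi(\zeta,1)}{D(\zeta)}.$$

Now average the solutions for $\zeta$ and $-\zeta$. The atoms with odd $n$ cancel, and the atom at $\tau$ is $1$. Let $e$ be the value of the average at time $T$. With derivatives taken at $(Z^*,0)$, we obtain

$$\mathcal F_Ze+\mathcal F_m=\frac{R^2}{\zeta^2}\,e,\qquad \mathcal G_Ze=\Gamma(\zeta):=\frac{\Theta(\zeta)+\Theta(-\zeta)}2.\tag{23}$$

**Lemma 5.2** *For every small $\varepsilon>0$ there is $\kappa$, tending to $\kappa_0$ as $\varepsilon\to0$, such that $\Theta$ is finite at $\pm R^{1+\varepsilon}$, $D(\pm R^{1+\varepsilon})\ne0$, and $\Gamma(R^{1+\varepsilon})=0$. For this $\kappa$, the rational function $\Gamma$ is not identically zero.*

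**Proof.** Put

$$\varrho(\zeta)=\frac{S_{r-1}(-\zeta,\tau)\,\Pi(-\zeta,1)}{S_{r-1}(\zeta,\tau)\,\Pi(\zeta,1)}.$$

This is a nonzero rational function, independent of $\kappa$. We have $S_{r-1}(-R,\tau)=0<S_{r-1}(R,\tau)$. The function $\Pi(\cdot,1)$ has a pole at $R$, from the term $i=4$, and is regular at $-R$. So $\varrho$ vanishes at least to second order at $R$. Therefore

$$\Psi(\zeta,\kappa)=\frac{D(-\zeta)+\varrho(\zeta)D(\zeta)}{\zeta-R}$$

is analytic near $(R,\kappa_0)$. By (18), $\Psi(R,\kappa)$ is a nonzero constant times $\kappa-\kappa_0$. The implicit function theorem gives $\kappa(\zeta)$ with $\Psi(\zeta,\kappa(\zeta))=0$ for $\zeta$ near $R$.

For $\zeta\ne R$ close to $R$, we have $\varrho(\zeta)\ne0$, and $D(\zeta)\ne0$ by (19). Hence $D(-\zeta)=-\varrho(\zeta)D(\zeta)\ne0$, and this equality says that $\Gamma(\zeta)=0$.

Finally, $\Theta$ has a pole at $R^2$, from the term $i=5$ of $\Pi$. It has none at $-R^2$, because $D(-R^2)\ne0$ for $\kappa$ near $\kappa_0$. So $\Gamma\not\equiv0$. ∎

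**Step 5: An exact extremal.** Fix $\varepsilon<1$ and $\kappa$ as in Lemma 5.2. Put $\zeta=R^{1+\varepsilon}$ and $\Lambda=R^{-2\varepsilon}\in(0,1)$. We solve

$$Z_{n+1}=\mathcal F(Z_n,m_n),\qquad \mathcal G(Z_n)=0\qquad(n\ge0).\tag{24}$$

With $W_n=(Z_n-Z^*,m_n)$, write this as $(\mathcal LW)_n=\mathcal N(W_n)$. Here $\mathcal N$ is smooth and vanishes to second order at $0$. The linear operator $\mathcal L$ is obtained by substituting the shift $n\mapsto n+1$ for $s$ in

$$\mathcal M(s)=\begin{pmatrix}s\,\mathrm{Id}-\mathcal F_Z&-\mathcal F_m\\ \mathcal G_Z&0\end{pmatrix}.$$

By (23), $\mathcal L$ annihilates the sequence $\Lambda^n(e,1)$. Again by (23), for generic $\zeta'$ and $s=R^2/\zeta'^2$,

$$\det\mathcal M(s)=\det(s\,\mathrm{Id}-\mathcal F_Z)\,\Gamma(\zeta').$$

So $\det\mathcal M$ is a nonzero polynomial. Choose $\Lambda_1\in(\Lambda^2,\Lambda)$ such that it has no zero on the circle $|s|=\Lambda_1$.

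On that circle, $\mathcal M(s)^{-1}=\sum_{j\in\mathbb Z}C_js^j$ with real matrices $C_j$ and $\sum|C_j|\Lambda_1^j<\infty$. Extending sequences by zero to $n<0$, the formula $(\mathcal RV)_n=\sum_jC_jV_{n+j}$ defines a right inverse of $\mathcal L$. It is bounded for the norm $\sup_{n\ge0}\Lambda_1^{-n}|V_n|$.

Since $\Lambda^2<\Lambda_1<\Lambda$, for small $\eta>0$ the map

$$W'\longmapsto\mathcal R\Big(\mathcal N\big(\eta\Lambda^n(e,1)+W_n'\big)\Big)_{n\ge0}$$

is a contraction of a ball of radius $C\eta^2$ in this norm. Its fixed point gives a solution of (24) with

$$|W_n-\eta\Lambda^n(e,1)|\le C\eta^2\Lambda_1^n.$$

In particular, $m_n>0$ and $m_n\asymp\Lambda^n$.

Dilate the $n$th piece onto $[TR^{-2n-2},TR^{-2n}]$ and concatenate. This gives a solution $(\bar x,\bar u,\bar q,\bar\mu)$ of (16) on $(0,T]$, with $\bar x(0+)=0$ and $\bar q_j=O(t^{j+4-r})$.

Before dilation, each piece is within $O(\eta)$ of $(x^*,q^*)$, uniformly in $n$. Since the minimum at $\tau$ is nondegenerate and $\mathcal G(Z_n)=0$, the constraint holds. Equality occurs at exactly one time $t_n\asymp R^{-2n}$ in each piece, and

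$$\bar\mu(\{t_n\})=m_nR^{-2n(5-r)}\asymp t_n^{\,5-r+\varepsilon}=t_n^{\,4-k+\varepsilon}.$$

We complete the definition of (15) by setting $q_T=\bar q(T)$.

**Step 6: Optimality and uniqueness of the multiplier.** Let $(x,u)$ be admissible, and put $v=y-\bar y$. Integrate $d(\bar q\cdot(x-\bar x))$ over $[t,T]$ and let $t\downarrow0$. The boundary term at $t$ is $O(t^5)$, so

$$
\begin{aligned}
\mathcal J(u)-\mathcal J(\bar u)={}&\int_0^T\Big(\tfrac12(z-\bar z)^2+U(t,y)-U(t,\bar y)-U_y(t,\bar y)v-\bar\phi\,\dot v\Big)dt\\
&+\int(x_1-\bar x_1)\,d\bar\mu.
\end{aligned}
$$

The last integral is nonnegative. Since $\bar u=\operatorname{sgn}\bar\phi$ and $|\dot v|\le2$, we have $-\bar\phi\dot v=|\bar\phi||\dot v|\ge\frac12|\bar\phi|\dot v^2$. With $\bar\chi=At^2+B\bar y^2$, we also have

$$U(t,y)-U(t,\bar y)-U_y(t,\bar y)v=\tfrac12\bar\chi v^2+\tfrac14B(y+\bar y)^2v^2.$$

As $B>0$, it follows that

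$$\mathcal J(u)-\mathcal J(\bar u)\ge\frac12\int_0^T(z-\bar z)^2dt+\frac12\int_0^T\big(|\bar\phi|\dot v^2+\bar\chi v^2\big)dt.$$

For small $\eta$, the strict inequalities (21) hold for $R^{-4n}|\bar\phi(R^nt)|$ and $R^{-2n}\bar\chi(R^nt)$, for all $n\le0$ and wherever $R^nt\le T$. By (20) and a change of variable, each interval $R^nI$ contributes a nonnegative amount to the last integral. Outside these intervals the integrand is nonnegative.

Hence $\mathcal J(u)\ge\mathcal J(\bar u)$. Equality forces $z=\bar z$, and so $u=\bar u$. This proves assertion 1.

Now let $(\lambda,\mu)$ be any multiplier for $(\bar x,\bar u)$ on $(0,T]$, with switching function $\phi$. The measure $\mu$ is carried by $\{t_n\}$. The costate equations are linear, so

$$\phi(t)-\lambda\bar\phi(t)=\sum_{t_n>t}\frac{(t_n-t)^{r-1}}{(r-1)!}\,(\mu-\lambda\bar\mu)(\{t_n\}).$$

By (3) and continuity, the left side vanishes at every switching time of $\bar u$. Each interval $(t_{n+1},t_n)$ contains such a time. Induction on $n$ gives $\mu=\lambda\bar\mu$, and then (4) gives $\lambda>0$. This proves assertion 2.

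Since $4-k+\varepsilon<0$, the measure $\bar\mu$ is infinite. So no finite multiplier on $(0,T]$ exists, and the MP holds only with $\lambda=0$ and a measure concentrated at $0$. ∎

## References

[AA97] A. V. Arutyunov and S. M. Aseev. Investigation of the degeneracy phenomenon of the maximum principle for optimal control problems with state constraints. *SIAM J. Control Optim.*, 35:930–952, 1997.

[BH09] J. F. Bonnans and A. Hermant. Second-order analysis for optimal control problems with pure state constraints and mixed control-state constraints. *Ann. Inst. H. Poincaré Anal. Non Linéaire*, 26:561–598, 2009.

[DM89] V. V. Dikusar and A. A. Milyutin. *Qualitative and Numerical Methods in the Maximum Principle* (in Russian). Nauka, Moscow, 1989.

[FF15] F. A. C. C. Fontes and H. Frankowska. Normality and nondegeneracy for optimal control problems with state constraints. *J. Optim. Theory Appl.*, 166:115–136, 2015.

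[FFV99] M. M. A. Ferreira, F. A. C. C. Fontes, and R. B. Vinter. Nondegenerate necessary conditions for nonconvex optimal control problems with state constraints. *J. Math. Anal. Appl.*, 233:116–129, 1999.

[Fon05] F. A. C. C. Fontes. Nondegenerate necessary conditions for linear optimal problems with higher index state constraints. In *Proceedings ECC-CDC'05*, pages 2149–2151, Seville, 2005.

[Ful60] A. T. Fuller. Relay control systems optimized for various performance criteria. In *Proceedings of the First IFAC Congress*, Moscow, 1960.

[FV94] M. M. A. Ferreira and R. B. Vinter. When is the maximum principle for state constrained problems nondegenerate? *J. Math. Anal. Appl.*, 187:438–467, 1994.

[Isi95] A. Isidori. *Nonlinear Control Systems*. Third edition, Springer, London, 1995.

[KP23] D. Karamzin and F. L. Pereira. On higher-order state constraints. *SIAM J. Control Optim.*, 61:1913–1933, 2023.

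[KZCA26] D. Karamzin, A. Zhukova, R. Chertovskih, and A. P. Aguiar. Time-optimal elevator control with higher-order state constraints: analysis and computation of boundary contacts. arXiv:2609.11348, 2026.

[LF08] S. O. Lopes and F. A. C. C. Fontes. On the degeneracy phenomenon for nonlinear optimal control problems with higher index state constraints. Officina Mathematica report, Universidade do Minho, 2008.

[Mül93] S. Müller. Singular perturbations as a selection criterion for periodic minimizing sequences. *Calc. Var. Partial Differential Equations*, 1:169–204, 1993.

[Rob80] H. Robbins. Junction phenomena for optimal control with state-variable inequality constraints of third order. *J. Optim. Theory Appl.*, 31:85–99, 1980.

[RV00] F. Rampazzo and R. B. Vinter. Degenerate optimal control problems with state constraints. *SIAM J. Control Optim.*, 39:989–1007, 2000.

[Vin00] R. Vinter. *Optimal Control*. Birkhäuser, Boston, 2000.

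[ZB94] M. I. Zelikin and V. F. Borisov. *Theory of Chattering Control*. Birkhäuser, Boston, 1994.
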